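# Testing composite null hypotheses with marginal models: certifying near-oracle power takes order $n^{3/4+o(1)}$ for independent or refresh-Markov features

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint model for replicability analysis of $n$ studies has $2^n$ hidden states. Lyu, Zhang and Cao avoid this cost by fitting hidden Markov models to pairs of studies and combining e-values. We ask how large the fitted groups must be if the false discovery rate (FDR) is to be certified from their marginal models with little loss of power against the oracle. For independent features, and for Markov chains that either keep or redraw their state, the worst-case answer is $n^{3/4}$, up to a factor $\log n$. For signal strengths bounded away from zero and infinity, we construct two models that agree on every $cn^{3/4}/\log n$ studies and have the same replicated proportion, although oracle power is near one in the first and near zero in the second. Conversely, exact marginals of order $Cn^{3/4}$ suffice for arbitrary signal densities, given a replicated proportion bounded below and a fixed tolerance in level and power. Under the pairwise Markov property alone, linear order can be necessary at FDR levels $q<1/2$. We also show that for $n\ge3$ the pairwise procedure can have asymptotic FDR arbitrarily close to, or above, $\min(1,nq/2)$, contrary to its stated guarantee.

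**Keywords:** Approximate inclusion–exclusion, composite null hypotheses, e-values, false discovery rate, hidden Markov model, replicability

## 1 Introduction

Replicability analysis looks for features, such as genetic variants, that carry a signal in each of $n$ studies. The null hypothesis is composite: any nonempty set of studies may lack the signal. An oracle that knows the frequencies of these $2^n-1$ null patterns can pool evidence across studies, and the empirical Bayes method of Heller and Yekutieli (2014) aims to imitate it. The difficulty is the number of patterns.

Several methods therefore work with small groups of studies. Amar et al. (2017) cluster the studies, and Koch et al. (2022) use pairwise fits to discard patterns. Lei et al. (2023) intersect pairwise rejection regions and calibrate the result with counts involving all studies. The CoHiM procedure of Lyu et al. (2024) takes its bound on false discoveries entirely from pairs. It fits a four-state hidden Markov model (HMM) to each pair and passes the minimum of the resulting e-values to the e-BH procedure (Wang and Ramdas, 2022). The natural improvement is to replace pairs by groups of $k$ studies, at a cost of $2^k$ states per group. We determine how far this can go.

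The closest earlier result is the approximate inclusion–exclusion theorem of Linial and Nisan (1990), refined by Kahn et al. (1996). In our setting it says that marginals of order $k$ approximately determine the *proportion* of replicated features when $k$ is a large multiple of $\sqrt n$, and need not do so when $k=o(\sqrt n)$. One might expect the same order to suffice for discovering these features. It does not, even if their proportion is known exactly.

We prove four results. First, order $cn^{3/4}/\log n$ can leave almost no power in a model where the oracle is nearly perfect. This holds for large $n$ and signals of fixed strength, both for independent features and for the refresh chains defined in Section 2. Second, in the same class, exact marginals of order $Cn^{3/4}$ attain oracle power up to a fixed tolerance in level and power, provided the replicated proportion is bounded below. Third, under the general pairwise Markov assumption of Lyu et al. (2024), the required order can be linear in $n$ when $q<1/2$. Finally, the FDR guarantee stated for CoHiM with three or more studies fails by a factor $n/2$, capped at an FDR of one. Table 1 compares the orders.

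**Table 1.** Worst-case order of the marginal models, up to constants.

| Task | Dependence among features | Order | Source |
|---|---|---|---|
| Approximate the replicated proportion | Any | $\sqrt n$ | Linial and Nisan (1990) |
| Certify near-oracle power | Independent or refresh chain | Between $n^{3/4}/\log n$ and $n^{3/4}$ | Theorems 3.1, 3.2 |
| Certify near-oracle power, $q<1/2$ | Pairwise Markov | $n$ | Proposition 3.1 |

Our tools come from polynomial approximation, which is dual to the matching of marginals (Bogdanov et al., 2016). The lower bound uses interpolation at squares (Špalek, 2008), tensor products of dual witnesses in the spirit of Sherstov (2012), and the second moment method for sparse detection (see Addario-Berry et al., 2010). Holmgren and Wein (2021) also use Reed–Solomon codes to hide, from low-order statistics, structure that survives noise. The polynomials in our upper bound are of the kind built by Sherstov (2018). The exponent $3/4$ occurs in the approximate degree of surjectivity (Sherstov, 2018; Bun et al., 2018), but we do not use that result. The new difficulty here is that one of the two matched null distributions must itself be indistinguishable from a replicated signal.

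## 2 Methodology

### 2.1 Problem setup

Let $S_j\subseteq[n]=\{1,\dots,n\}$ be the set of studies in which feature $j$ is null. We test $H_{0j}:S_j\ne\emptyset$. Given the patterns $(S_j)$, the $p$-values $y_{ij}$ are independent, uniform on $[0,1]$ if $i\in S_j$, and of density $f_i$ otherwise. The densities are treated as known. Write $y_j=(y_{ij})_{i\le n}$. To describe the limit of infinitely many features, we let $j$ range over $\mathbb Z$. A *model* $P$ is any law for $(S_j)_{j\in\mathbb Z}$.

For a distribution $\pi$ on patterns and a fixed $\gamma\in(0,1]$, the *refresh chain* $P_\pi$ is the stationary Markov chain with

$$
P_\pi(S_{j+1}=S'\mid S_j=S)=(1-\gamma)I(S'=S)+\gamma\pi(S'). \tag{2.1}
$$

Thus independent refreshes, each of probability $\gamma$, divide the features into runs, and each run receives an independent pattern from $\pi$. Features are independent when $\gamma=1$. The transition matrix estimated from diabetes data by Lyu et al. (2024) is entrywise within $0.012$ of (2.1), with their stationary distribution and $\gamma=0.07$.

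Every group of studies in a refresh chain again follows a refresh chain. In particular, (2.1) has the *pairwise Markov property*: for each pair $B$, the law of $S_{j+1}\cap B$ given $S_j$ depends only on $S_j\cap B$.

A *rule* is a measurable function $\delta$ of all the $p$-values, with values in $[0,1]$. It is the probability of rejecting at feature $0$, and is applied at other features by shifting. Define

$$
U_P(\delta)=\mathbb E_P\{\delta I(S_0=\emptyset)\},\qquad
V_P(\delta)=\mathbb E_P\{\delta I(S_0\ne\emptyset)\},\qquad R_P=U_P+V_P .
$$

If $P$ is stationary and ergodic and $R_P>0$, the FDR over $m$ consecutive features tends to $V_P/R_P$. The *power* is $U_P/P(S_0=\emptyset)$. The *oracle power* $\Psi_q(P)$ is the supremum of the power over rules with $V_P\le qR_P$.

### 2.2 Procedures calibrated by marginal models

Write $P'\equiv_kP$ if, for every $B\subseteq[n]$ with $|B|\le k$, the process $(S_j\cap B)_j$ has the same law under both models. Fits to groups of $k$ studies cannot separate such models, however many features are available. We call a rule *$k$-certified at level $q$ under $P$* if

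$$
V_{P'}(\delta)\le q\max\{R_P(\delta),R_{P'}(\delta)\}\qquad\text{for all }P'\equiv_kP. \tag{2.2}
$$

The rule may use all the data and may be tuned with knowledge of $P$. Only its bound on false discoveries must follow from the marginal models. The comparison models $P'$ need not be stationary.

This definition covers rules with $V_{P'}\le qR_{P'}$ under every compatible model. It also covers e-value aggregation. Suppose the marginal models imply $\mathbb E\{eI(S_0\ne\emptyset)\}\le1$ for a statistic $e\ge0$. The limiting e-BH rule is $\delta=I(e\ge\lambda)$ with $\lambda qR_P(\delta)\ge1$, and Markov's inequality gives $V_{P'}(\delta)\le1/\lambda\le qR_P(\delta)$.

Taking $P'=P$ in (2.2) gives $R_P\le U_P/(1-q)$. Every certified rule therefore satisfies

$$
V_{P'}(\delta)\le\frac q{1-q}\max\{U_P(\delta),U_{P'}(\delta)\}\qquad\text{for all }P'\equiv_kP. \tag{2.3}
$$

### 2.3 The pairwise procedure

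We recall Algorithm 2 of Lyu et al. (2024) for $m$ features. For a pair $B$, let $\mathrm{rLIS}_j^B$ be the fitted probability of $S_j\cap B\neq\emptyset$ given that pair's data, and let $\widehat\pi^B$ be the fitted prior probability of this event. At an inner level $t$, let $r^B(t)$ be the largest $r$ for which the $r$ smallest scores have mean at most $t$. Let $\mathcal R^B(t)$ contain the features whose score is at most the $r^B(t)$th smallest. Set

$$
e_j^B(t)=\frac{mI\{j\in\mathcal R^B(t)\}}{\sum_{j'\in\mathcal R^B(t)}\mathrm{rLIS}^B_{j'}},\qquad
e_j(t)=\min_B\widehat\pi^Be_j^B(t). \tag{2.4}
$$

The positive $e_j(t)$ are all equal. Hence e-BH at level $q$ rejects the set $\mathcal I(t)=\bigcap_B\mathcal R^B(t)$ if their common value is at least $m/\{q|\mathcal I(t)|\}$, and otherwise rejects nothing. Let $r(t)$ be its number of rejections. The algorithm uses the largest $t\in[q_-,q]$ such that $\widehat\pi^Br(t)/r^B(t)\ge t/q$ for all $B$, and $t=q$ if there is none. We take the recommended value $q_-=q/\{n(n-1)\}$.

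## 3 Theory

### 3.1 A lower bound on the order

The lower bounds use two conditions, with constants that do not depend on $n$.

(C1) There is $h>0$ such that $\int_0^1f_i^{1/2}\le e^{-h}$ for all $i$.

(C2) There is $\Lambda<\infty$ such that $\int_0^11/f_i\le\Lambda$ for all $i$.

Condition (C1) makes every study informative, and (C2) keeps any one study from being decisive. For one-sided normal tests with mean $\mu_i$, the two integrals are $e^{-\mu_i^2/8}$ and $e^{\mu_i^2}$. Both conditions then hold if the means lie in a compact subset of $(0,\infty)$.

**Theorem 3.1.** *Assume (C1)–(C2). Fix $\gamma\in(0,1]$, $q\in(0,1)$, $p\in(0,1-q)$ and $\varepsilon>0$. There is $c>0$ such that, for all large $n$, there are strictly positive distributions $\pi,\pi'$ with $\pi(\emptyset)=\pi'(\emptyset)=p$ that satisfy the following for every $k\le cn^{3/4}/\log n$.*

*(i) $P_\pi\equiv_kP_{\pi'}$.*

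*(ii) Under $P_\pi$, a rule using only $y_0$ has power at least $1-\varepsilon$ and limiting FDR at most $\varepsilon$. In contrast, $\Psi_q(P_{\pi'})\le\varepsilon$.*

*(iii) Every rule that is $k$-certified at level $q$ under $P_\pi$ has power at most $\varepsilon$ under $P_\pi$. For a rule using only $y_0$, it suffices that (2.2) hold for the two stationary models $P_\pi$ and $P_{\pi'}$.*

The restriction $p<1-q$ is needed, since otherwise rejecting everything has limiting FDR at most $q$ in both models. Parts (i) and (ii) do not depend on our definition of certification: the marginal models cannot reveal whether the testing problem is easy or impossible.

The exponent arises as follows. A null pattern of about $\sqrt n$ studies can escape detection when its location is unknown. We assemble it from about $\sqrt n/\log n$ small groups. The proof hides each group among about $\sqrt n$ candidates, and each group then adds about $n^{1/4}$ to the order of the matching marginals.

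### 3.2 An upper bound on the order

**Theorem 3.2.** *Fix $\gamma\in(0,1]$ and $0<\varepsilon<q<1$. There are constants $C$ and $w$, depending only on $\gamma$ and $\varepsilon$, with the following property. For all $n$, all densities $f_1,\dots,f_n$, all $\pi$ with $\pi(\emptyset)\ge\varepsilon$ and all $k\ge Cn^{3/4}$, some rule $\delta$ using only $y_{-w},\dots,y_w$ satisfies*

$$
\sup_{P'\equiv_kP_\pi}V_{P'}(\delta)\le q\inf_{P'\equiv_kP_\pi}R_{P'}(\delta) \tag{3.1}
$$

*and has power at least $\Psi_{q-\varepsilon}(P_\pi)-\varepsilon$ under $P_\pi$. The rule can be chosen to depend on $\pi$ only through its marginals of order $k$.*

Inequality (3.1) is stronger than (2.2). To combine the theorems, fix $\gamma$ and $0<\varepsilon<\min(q,1-q)$. Let $k^*(n)$ be the smallest order at which every refresh chain with $\pi(\emptyset)\ge\varepsilon$ has a certified rule of power at least $\Psi_{q-\varepsilon}-\varepsilon$. Under (C1)–(C2), for large $n$,

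$$
c\,\frac{n^{3/4}}{\log n}\le k^*(n)\le C\,n^{3/4}.
$$

A marginal HMM of this order has $\exp\{n^{3/4+o(1)}\}$ states. Thus no collection of marginal HMMs of polynomial size certifies near-oracle power throughout this class, although far fewer than $2^n$ states per model are enough.

### 3.3 General pairwise Markov dependence

The refresh assumption in Theorem 3.2 cannot be replaced by the pairwise Markov property.

**Proposition 3.1.** *Assume (C1)–(C2), and fix $q\in(0,1/2)$ and $\varepsilon>0$. There is $c>0$ such that, for all large $n$, some stationary Markov model $P$ with positive transition probabilities and the pairwise Markov property satisfies $P(S_0=\emptyset)\ge c$ and $\Psi_q(P)\ge1-\varepsilon$, while every rule that is $k$-certified at level $q$ under $P$ with $k\le cn$ has power at most $\varepsilon$.*

### 3.4 FDR of the pairwise procedure

The next result holds for each fixed $n\ge3$.

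**Proposition 3.2.** *Let $n\ge3$, $q\in(0,1)$ and $u<\min(1,nq/2)$. There is a refresh chain with $\gamma=1/2$, strictly positive $\pi$ and one-sided normal signals for which the procedure of Section 2.3 has $\liminf_{m\to\infty}\mathrm{FDR}\ge u$. This holds with the true pair parameters. It also holds with any consistent estimates whose densities are non-increasing and converge in Hellinger distance.*

The example has the pairwise Markov property and full-rank pair transition matrices. Its signal densities are decreasing and unbounded at zero, and its pairwise replicated proportions are below $1-q$. It therefore contradicts Theorem 3.4 of Lyu et al. (2024), given the consistency theorem on which that result rests.

Step 3 of their proof assigns each null feature to a random pair for which it is null. It takes the assignment probability to be the same for the three null states of the pair. In our example this probability is about $1/(n-1)$ when one study of the pair is null, and about $1/\binom n2$ when both are.

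The factor $n/2$ is exact for true parameters and a fixed inner level. Conditioning on the data of pair $B$ gives $\sum_j\mathbb E\{e_j^BI(S_j\cap B\ne\emptyset)\}\le m$. Each null feature is null for at least $n-1$ pairs, so

$$
\sum_j\mathbb E\{e_jI(S_j\ne\emptyset)\}\le\frac m{n-1}\binom n2=\frac{mn}2 .
$$

The FDR of e-BH is at most $q/m$ times the left side (Wang and Ramdas, 2022), hence at most $nq/2$. The proof of Proposition 3.2 approaches this bound, capped at one, with a fixed inner level. In this setting, multiplying the e-values by $2/n$ restores FDR control. The limiting corrected rule is $2$-certified, so Theorem 3.1 applies to it.

## 4 Concluding remarks

For independent features and refresh chains, certifying the discovery of replicated features requires a higher order than approximating their proportion. The exponents are $3/4$ and $1/2$, respectively.

The lower bounds are worst-case statements for large $n$, and their constants are not intended for practical use. They concern calibration by marginal models. They do not exclude fast procedures that estimate false discoveries from statistics involving all studies. The upper bound concerns exact marginals and does not address their estimation or the cost of computing the rule. We have not closed the factor $\log n$ between the two bounds.

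## Appendix A: Proof of main results

We write $\langle x\rangle$ for a unit point mass and $\|\cdot\|$ for the total mass of the absolute value of a signed measure. A polynomial in a pattern $S$ means a polynomial in the indicators $I(i\in S)$. The lemmas are proved in Appendix B.

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *For integers $K\ge5$ and $g\ge1$, there are signed measures $\tau,\varphi$ on $\{0,\dots,Kg^2\}$ such that*

$$
\langle1\rangle=\langle0\rangle+\tau+\varphi,\qquad\|\tau\|\le5/K,\qquad\|\varphi\|\le3,
$$

*and $\varphi$ integrates every polynomial of degree at most $g$ to zero.*

We first fix the constants. Choose $\eta>0$ with $3\eta(1-q)/(1-p-q)\le\varepsilon$. Choose $L$ such that the run containing feature $0$ is longer than $L$ with probability at most $\eta$, and put $\Gamma=\Lambda^L$.

Let $Q$ be a prime in $[\sqrt n/2,\sqrt n]$ and let $b=\lceil3h^{-1}\log Q\rceil$. Fix an integer $d\ge1$, independent of $n$, with $\Gamma^b\le Q^d$. Then fix $\sigma\in(0,1)$ with $\exp(2\Gamma^d\sigma)\le1+\eta^2$. Set

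$$
r=\lfloor\sigma Q/b\rfloor,\qquad D=\lfloor r/d\rfloor,\qquad K=15\cdot6^{4d},\qquad g=\lfloor\sqrt{Q/K}\rfloor .
$$

For large $n$ we have $b,r\le Q$, $g\ge1$, $D\ge r/(2d)$ and $r\asymp\sqrt n/\log n$.

**Step 1. Two families of null patterns.** Since $rbQ\le n$, we can choose $r$ disjoint blocks of studies and identify each with $[b]\times\mathbb F_Q$. A label $a=(a_1,\dots,a_d)\in\mathbb F_Q^d$ partitions a block into the $Q$ groups

$$
\{(u,\ z+a_1u+\dots+a_du^d):u\in[b]\},\qquad z\in\mathbb F_Q .
$$

We label the blocks in two ways. *Independent labels* are independent and uniform. For *coded labels*, draw $d$ independent uniform polynomials of degree less than $D$ over $\mathbb F_Q$, and label block $l$ by their values at $l$. Any $D$ coded labels are independent and uniform, by interpolation. There are at most $Q^{dD}\le Q^r$ coded labelings.

For $x\in\{0,\dots,Q\}^r$, form a pattern $S$ by choosing $x_l$ groups uniformly without replacement in block $l$, independently across blocks, and taking their union. Let $\nu_x$ and $\nu'_x$ be its laws under coded and independent labels. Two properties will be used.

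(a) If $x$ has at most $D$ nonzero coordinates, then $\nu_x=\nu'_x$.

(b) For any set $A$ of studies, $\nu_x(A\subseteq S)$ and $\nu'_x(A\subseteq S)$ are polynomials in $x$ of total degree at most $|A|$.

Property (a) follows from the independence of any $D$ labels. For (b), both probabilities vanish if $A$ contains a study outside the blocks. Otherwise, condition on the labels and let $A$ meet $t_l$ groups in block $l$. The conditional probability is $\prod_l\binom{x_l}{t_l}/\binom Q{t_l}$, and $\sum_lt_l\le|A|$.

Write $\nu=\nu_{(1,\dots,1)}$ and $\nu'=\nu'_{(1,\dots,1)}$.

**Step 2. Exact matching of the marginals.** For a signed measure $\rho$ on $\{0,\dots,Q\}^r$, put $\Delta(\rho)=\sum_x\rho(x)(\nu_x-\nu'_x)$. By Lemma A.1,

$$
\nu-\nu'=\Delta\{(\langle0\rangle+\tau+\varphi)^{\otimes r}\}.
$$

Let $k<(g+1)D/2$. This includes all $k\le cn^{3/4}/\log n$ for a suitable $c>0$. Expand the tensor power into $3^r$ terms, which are of three types.

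1. At least $D/2$ factors equal $\varphi$. A monomial of total degree at most $k$ has degree at most $g$ in one of these coordinates, so the term integrates it to zero. By (b), the image of the term under $\Delta$ gives mass zero to $\{S:A\subseteq S\}$ whenever $|A|\le k$.
2. Fewer than $D/2$ factors equal $\varphi$, and fewer than $D/2$ equal $\tau$. The term is supported on vectors with fewer than $D$ nonzero coordinates. Its image is zero by (a).
3. Fewer than $D/2$ factors equal $\varphi$, and at least $D/2$ equal $\tau$. The term has norm at most $(15/K)^{D/2}=6^{-2dD}\le6^{-r}$.

Let $\rho$ be the sum of the terms of the third type, so that $\|\rho\|\le2^{-r}$. Let $\xi=\Delta(\rho)$. This measure has total mass zero and $\xi(\emptyset)=0$. Its positive and negative parts $\xi^+,\xi^-$ have a common mass $s\le2^{-r}$.

We have shown that $\nu+\xi^-$ and $\nu'+\xi^+$ agree on all events $\{A\subseteq S\}$ with $|A|\le k$. By inclusion–exclusion, they have the same marginals of order $k$. Let $\omega$ be the uniform measure on nonempty patterns with total mass $2^{1-r}-s$, and define

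$$
\pi=p\langle\emptyset\rangle+(1-p)\frac{\nu+\xi^-+\omega}{1+2^{1-r}},\qquad
\pi'=p\langle\emptyset\rangle+(1-p)\frac{\nu'+\xi^++\omega}{1+2^{1-r}}. \tag{A.1}
$$

These distributions are strictly positive, give mass $p$ to $\emptyset$, and have the same marginals of order $k$. Together with (2.1), this proves (i).

**Step 3. Coded patterns can be detected.** For one feature, the likelihood ratio of $S$ against $\emptyset$ is $\ell_S(y_0)=\prod_{i\in S}1/f_i(y_{i0})$. The support of $\nu$ has at most $Q^{2r}$ patterns, each of size $rb$. Apply Markov's inequality to $\ell_S^{1/2}$ and $\ell_S^{-1/2}$. For each of these patterns, (C1) gives

$$
\max\{\mathbb P(\ell_S\ge1\mid S_0=\emptyset),\ \mathbb P(\ell_S<1\mid S_0=S)\}\le e^{-hrb}\le Q^{-3r}.
$$

Reject when $\ell_S(y_0)<1$ for every $S$ in the support of $\nu$. Under $P_\pi$, this rule has power at least $1-Q^{-r}$ and $V\le Q^{-3r}+2^{1-r}$. Since $r\to\infty$, the first assertion of (ii) follows.

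**Step 4. Independently labeled patterns cannot be detected.** Let $S,S'$ be independent draws from $\nu'$. Within a block, they are the graphs on $[b]$ of two independent uniform polynomials of degree at most $d$. The polynomials coincide with probability $Q^{-d-1}$. Otherwise the graphs share at most $d$ points. They share at least one point with probability at most $b/Q$. Independence across blocks gives

$$
\mathbb E\,\Gamma^{|S\cap S'|}\le\left(1+\frac{\Gamma^db}Q+\frac{\Gamma^b}{Q^{d+1}}\right)^r\le\exp(2\Gamma^d\sigma)\le1+\eta^2. \tag{A.2}
$$

Consider a run of length at most $L$. Under the pattern $\emptyset$, the product of the run's likelihood ratios for $S$ and $S'$ has expectation at most $\Gamma^{|S\cap S'|}$, by (C2). So (A.2) bounds by $\eta^2$ the chi-square divergence of the run's data law under $\nu'$ from its law under $\emptyset$. Their total variation distance is at most $\eta$.

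**Step 5. Consequences for power.** Define a model $P^\dagger$ by drawing the pattern of the run containing feature $0$ from $\pi'$, and the patterns of all other runs from $\pi$. Conditioning on the refresh times shows that $P^\dagger\equiv_kP_\pi$. Also, $U_{P^\dagger}(\delta)=U_{P_\pi}(\delta)$ for every rule.

Let $P'$ be either $P^\dagger$ or $P_{\pi'}$, and put $\beta=U_{P'}(\delta)/p$. Given the refresh times, the central run is independent of all other runs. By Step 4 and the choice of $L$, the rejection probability is at least $\beta-2\eta$ when the central pattern is drawn from $\nu'$. Hence, by (A.1), for large $n$,

$$
V_{P'}(\delta)\ge(1-p)\beta-3\eta .
$$

If also $V_{P'}(\delta)\le qp\beta/(1-q)$, then $\beta\le3\eta(1-q)/(1-p-q)\le\varepsilon$.

With $P'=P_{\pi'}$, this completes (ii). With $P'=P^\dagger$ and (2.3), it proves the first assertion of (iii). The second follows because $(S_0,y_0)$ has the same law under $P^\dagger$ and $P_{\pi'}$. ∎

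### A.2 Proof of Theorem 3.2

Write $H=I(S_0=\emptyset)$ and $y_{-w}^w=(y_{-w},\dots,y_w)$.

**Lemma A.2.** *For every refresh chain, all densities and all $w\ge1$,*

$$
\mathbb E\left|\mathbb E(H\mid y_{-\infty}^{\infty})-\mathbb E(H\mid y_{-w}^w)\right|\le(1-\gamma)^{w/2}.
$$

**Lemma A.3.** *For all integers $n,t\ge1$, there are polynomials $\psi_A$, indexed by $A\subseteq[n]$ with $|A|\le t$ and of degree at most $2t+5\sqrt{nt}$, such that*

$$
\sum_{|A|\le t}|\psi_A(S)-I(S=A)|\le2^{-t}\qquad\text{for every }S\subseteq[n].
$$

Put $\eta=\varepsilon^3/16$, choose $w\ge1$ with $(1-\gamma)^{w/2}\le\eta$, and let $W=2w+1$. Among rules that use only $y_{-w}^w$ and satisfy (3.1), choose one that maximizes $\inf_{P'\equiv_kP_\pi}U_{P'}$ to within $\eta$. The zero rule is feasible, and the problem depends on $\pi$ only through its marginals of order $k$. It remains to bound the power of the chosen rule.

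We may assume $\Psi_{q-\varepsilon}(P_\pi)>\varepsilon$. Unmarked probabilities and expectations refer to $P_\pi$. Take a rule $\delta^*$ with $V(\delta^*)\le(q-\varepsilon)R(\delta^*)$ and power at least $\Psi_{q-\varepsilon}(P_\pi)-\varepsilon/2$. Then $R(\delta^*)\ge\varepsilon^2/2$. We turn $\delta^*$ into a feasible rule.

**Step 1. Restriction to a window.** Let $\delta_1=\mathbb E(\delta^*\mid y_{-w}^w)$. Then $R(\delta_1)=R(\delta^*)$ and $U(\delta_1)=\mathbb E\{\delta^*\mathbb E(H\mid y_{-w}^w)\}$. By Lemma A.2, $U$ and $V$ change by at most $\eta$.

**Step 2. Censoring features that are clearly null.** Define

$$
v_i=\int(1-f_i)^+,\qquad v(S)=\sum_{i\in S}v_i,\qquad
T(y_j)=\sum_{i=1}^n\Big[I\{f_i(y_{ij})<1\}-\int_{\{f_i<1\}}f_i\Big].
$$

Given $S_j$, the statistic $T(y_j)$ has mean $v(S_j)$. By Hoeffding's inequality, a deviation of at least $z\sqrt n$ in a given direction has probability at most $e^{-2z^2}$.

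Let $a_0\ge1$ be a large constant depending only on $W$ and $\eta$, and let $M=\lceil2W/\eta\rceil$. For $a=a_04^l$ with $0\le l<M$, the events $\{a\sqrt n/2<v(S)\le2a\sqrt n\}$ are disjoint. Fix an $a$ for which this event has $\pi$-probability at most $1/M$.

Call feature $j$ *heavy* if $v(S_j)>a\sqrt n$, and *light* otherwise. Obtain $\tilde y$ from $y_{-w}^w$ by replacing the observation at each heavy feature by a symbol $*$. Obtain $y^\circ$ by making the replacement whenever $T(y_j)>a\sqrt n$. For large $a_0$,

$$
\mathbb P(\tilde y\ne y^\circ)\le W(1/M+e^{-a_0^2/2})\le\eta. \tag{A.3}
$$

Given $\tilde y$, the variable $H$ is independent of $y_{-w}^w$. To see this, note that a transition between a light and a heavy pattern has probability $\gamma\pi(S_{j+1})$, which does not involve $S_j$. Once the heavy positions are fixed, the joint density of patterns and observations therefore factors into a light part and a heavy part. The variable $H$ is determined by the light part, and is zero if feature $0$ is heavy.

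It follows that $\delta_2(\tilde y)=\mathbb E(\delta_1\mid\tilde y)$ has the same $U,V,R$ as $\delta_1$. Define the rule $\delta^\circ=\delta_2(y^\circ)$. By (A.3), this changes each of $U,V,R$ by at most $\eta$.

**Step 3. The censored law is nearly a polynomial in the pattern.** One feature with pattern $S$ can be generated as follows. Draw a set $J$ that contains each $i$ independently with probability $v_i$. Then draw the $i$th $p$-value from the density proportional to

$$
\min(1,f_i)\ \text{ if }i\notin J,\qquad(1-f_i)^+\ \text{ if }i\in J\cap S,\qquad(f_i-1)^+\ \text{ if }i\in J\setminus S .
$$

Given $J$, the law depends on $S$ only through $A=S\cap J$. Let $\kappa_{J,A}$ be its restriction to $\{T\le a\sqrt n\}$.

Set $t=\lceil3a\sqrt n\rceil$. For every $S$,

$$
\mathbb P(|S\cap J|>t,\ T\le a\sqrt n\mid S)\le e^{-2a^2}.
$$

If $v(S)\ge2a\sqrt n$, this is Hoeffding's inequality for $T$. Otherwise it is Hoeffding's inequality for $|S\cap J|$, whose mean is also $v(S)$. By Lemma A.3, the signed measure

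$$
\mathbb E_J\sum_{A\subseteq J,\,|A|\le t}\psi_A(S\cap J)\,\kappa_{J,A}
$$

is therefore within $2^{-t}+e^{-2a^2}$ in norm of the true restricted law.

Assign to $*$ whatever mass makes the total equal to one. The result is within $\zeta=2(2^{-t}+e^{-2a^2})$ of the law of the censored observation. Its integrals are polynomials in $S$ of degree at most $2t+5\sqrt{nt}\le18an^{3/4}$.

Integrate $\delta_2$ against the product of these $W$ signed measures. This gives a polynomial $G$ in $(S_{-w},\dots,S_w)$ that is uniformly within $(1+\zeta)^W-1$ of $F=\mathbb E(\delta^\circ\mid S_{-w},\dots,S_w)$. Since $a\ge a_0$ and $t\ge3a_0$, a large enough $a_0$ ensures

$$
|G-F|\le\eta/2,\qquad|G\,\psi_\emptyset(S_0)-FH|\le\eta/2
$$

for all patterns. Both polynomials have degree at most $Cn^{3/4}$, where $C=18(W+1)a_04^M$.

A monomial of degree at most $k$ involves at most $k$ studies. So both polynomials have the same expectation under all $P'\equiv_kP_\pi$. Passing from $P_\pi$ to $P'$ thus changes $R(\delta^\circ)$ and $U(\delta^\circ)$ by at most $\eta$, and $V(\delta^\circ)$ by at most $2\eta$.

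**Step 4. Level and power.** For every $P'\equiv_kP_\pi$, the quantities $U,V,R$ of $\delta^\circ$ under $P'$ are within $4\eta$ of those of $\delta^*$ under $P_\pi$. Since $\varepsilon R(\delta^*)\ge8\eta$,

$$
\sup_{P'}V_{P'}(\delta^\circ)\le(q-\varepsilon)R(\delta^*)+4\eta\le q\{R(\delta^*)-4\eta\}\le q\inf_{P'}R_{P'}(\delta^\circ).
$$

Thus $\delta^\circ$ is feasible, and the chosen rule has $U\ge U(\delta^*)-5\eta$. Its power falls short of that of $\delta^*$ by at most $5\eta/\varepsilon\le\varepsilon/2$. ∎

### A.3 Proof of Proposition 3.1

**Step 1. The chain.** Put $v_0=1-e^{-h}$. By (C1), $v_i\ge v_0$ for all $i$. Identify patterns with vectors in $\mathbb F_2^n$, and consider the span of $N=\lfloor v_0^2n/8\rfloor$ independent uniform vectors. A fixed nonzero vector is orthogonal to this span with probability $2^{-N}$. By a union bound, for some $c>0$ and all large $n$, there is such a span with no nonzero orthogonal vector of weight at most $cn$.

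Choose a coset $\mathcal C$ of this span that contains neither $\emptyset$ nor a singleton. This is possible because there are more than $n+1$ cosets. The uniform laws on $\mathcal C$ and on its complement both have uniform marginals of every order $k\le cn$. Let $\kappa_1$ be uniform on $\mathcal C$, and let $\kappa_0$ be uniform on all patterns.

Apply Lemma A.1 with $g=2$ and $K=\lfloor n/4\rfloor$. Let $\lambda_0$ and $\lambda_1$ be the laws of a uniform subset whose size has law proportional to $\langle1\rangle+\tau^-$ and $\langle0\rangle+\tau^+$, respectively. They have the same pair marginals. Up to $o(1)$ in total variation, $\lambda_0$ is a uniform singleton and $\lambda_1$ is $\emptyset$.

For a small fixed $\alpha>0$, let $P$ be the stationary chain whose transition law from $S$ is

$$
\tfrac{1-\alpha}2\kappa_0+\tfrac{1-\alpha}2\kappa_1+\alpha\lambda_{I(S\in\mathcal C)} .
$$

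All rows are positive and have the same pair marginals, so the pairwise Markov property holds.

For $a=0,1$, let $E_a$ be the event that $S_{-1}$ is drawn from $\kappa_a$ and $S_0$ from the third component. Each has probability $\alpha'=\alpha(1-\alpha)/2$. With probability $\alpha^2$, both patterns come from the third component. Apart from events of probability $o(1)$, the pattern $S_0$ is empty on $E_1$ and a singleton on $E_0$. It has size at least $n/3$ when drawn from $\kappa_0$ or $\kappa_1$, again up to probability $o(1)$, by Chebyshev's inequality. In particular,

$$
\alpha'-o(1)\le P(S_0=\emptyset)\le\alpha'+\alpha^2+o(1).
$$

**Step 2. The oracle.** Under $\kappa_0$ the data have density $\prod_i(1+f_i)/2$. Each factor is at total variation distance $v_i/2$ from both $1$ and $f_i$. Its Hellinger affinity with either is therefore at most $(1-v_0^2/4)^{1/2}\le e^{-v_0^2/8}$.

Test whether some pattern in $\mathcal C$ has likelihood at $y_{-1}$ at least as large as this product density. As in Step 3 of Section A.1, the test separates $\kappa_1$ from $\kappa_0$ with errors at most $2^Ne^{-nv_0^2/8}=o(1)$. Reject when it selects $\kappa_1$ and $T(y_0)\le v_0n/6$. Then $U_P\ge\alpha'-o(1)$ and $V_P\le\alpha^2+o(1)$. Hence $\Psi_q(P)\ge1-\varepsilon$ for small $\alpha$ and large $n$.

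**Step 3. Certified rules.** Generate the whole chain under $P$. If $S_{-1}$ was drawn from $\kappa_a$, replace it by a fresh draw from $\kappa_{1-a}$. Call the resulting model $P'$. Given the component choices and all other patterns, the replaced pattern was a mixture of the uniform laws on $\mathcal C$ and its complement. Its marginals of order $k$ were uniform, as are those of its replacement. Hence $P'\equiv_kP$.

By (C2), the data from a uniform singleton have chi-square divergence at most $(\Lambda-1)/n$ from the data under $\emptyset$. Singletons and $\emptyset$ also have the same transition law. Writing $x_a=\mathbb E_P(\delta\mid E_a)$, we obtain $\mathbb E_{P'}(\delta\mid E_a)=x_{1-a}+o(1)$, uniformly in $\delta$. With $x=\max(x_0,x_1)$, it follows that

$$
\max(V_P,V_{P'})\ge\alpha'x-o(1),\qquad\max(U_P,U_{P'})\le\alpha'x+\alpha^2+o(1).
$$

Now (2.3) gives $\alpha'x\le q\alpha^2/(1-2q)+o(1)$. So the power of a certified rule is $O(\alpha)+o(1)$. Choose $\alpha$ small, and decrease $c$ so that $c<\alpha'$. ∎

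### A.4 Proof of Proposition 3.2

**Step 1. The model.** Choose $s$ with $u<ns<1$ and $q_-<2s<q$. Choose $\alpha\in(0,1-q)$ with $2s<q(1-\alpha)$. Put mass $\alpha(1-ns)$ on $\emptyset$, mass $\alpha s$ on each singleton, and mass $1-\alpha$ on $[n]$. Let $\pi$ mix this law with the uniform law, giving the latter a small weight $\zeta>0$.

Implied constants below depend only on $n,q,s,\alpha$. Statements about empirical proportions hold with probability tending to one, by the ergodic theorem. In each pair, the proportions of features with zero, one and two null studies are $\alpha(1-2s)$, $2\alpha s$ and $1-\alpha$, up to $O(\zeta)$.

**Step 2. The scores.** Give every study the one-sided normal density $f$ with mean $\mu$. Then $\log f(y_{ij})$ is normal with variance $\mu^2$. Its mean is $\mu^2/2$ under a signal and $-\mu^2/2$ under the null. Call an interior feature *typical* if all $n$ values are within $\mu^2/10$ of their means. For large $\mu$, all but a proportion $\zeta$ of the features are typical.

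The pair transition probabilities are bounded below by some $a>0$ that does not depend on $\mu$. At an interior feature, the posterior odds of two states therefore equal the ratio of their emission densities times a factor in $[a^2,a^{-2}]$. At a typical feature, the log posterior odds of pairwise replication are, up to an additive constant independent of $\mu$,

$$
\text{at least }0.4\mu^2,\qquad\text{between }-0.6\mu^2\text{ and }-0.4\mu^2,\qquad\text{at most }-0.8\mu^2,
$$

for zero, one and two null studies, respectively. Fix $\mu$ so large that the rLIS scores of these three classes are strictly ordered and lie within $\zeta$ of $0$, $1$ and $1$.

The same conclusion holds for consistent estimates. The typical $p$-values lie in a compact subset of $(0,1)$, where $f$ is continuous and positive. Non-increasing densities that converge to $f$ in Hellinger distance converge uniformly on such a set.

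**Step 3. The rejections.** Let $t_0=2s-\sqrt\zeta$, which lies in $[q_-,q]$ for small $\zeta$. In each pair, the $r$ smallest scores sum to $\{r-\alpha(1-2s)m\}^++O(\zeta m)$, uniformly in $r$. Hence

$$
\frac{r^B(t_0)}m=\frac{\alpha(1-2s)}{1-t_0}+O(\zeta)=\alpha-\Theta(\sqrt\zeta).
$$

This is less than the proportion of typical features with at most one null study in $B$. So $\mathcal R^B(t_0)$ contains no typical feature with two null studies in $B$, regardless of ties. Each $\mathcal R^B(t_0)$, and hence $\mathcal I(t_0)$, differs from $\{j:|S_j|\le1\}$ in $O(\sqrt\zeta\,m)$ features.

The denominators in (2.4) are at most $\{2\alpha s+O(\zeta)\}m$, and $\widehat\pi^B\ge1-\alpha$. Since $2s<q(1-\alpha)$, for small $\zeta$ the e-BH step rejects $\mathcal I(t_0)$, and $t_0$ meets the selection criterion.

Any level $t\ge t_0$ that meets the criterion has $r(t)>0$, and so rejects $\mathcal I(t)\supseteq\mathcal I(t_0)$. The output thus contains at least $\{\alpha ns-O(\sqrt\zeta)\}m$ null features. There are only $\{\alpha(1-ns)+O(\zeta)\}m$ replicated features in total. The false discovery proportion is therefore at least $ns-O(\sqrt\zeta)>u$ with probability tending to one. ∎

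## Appendix B: Proof of lemmas

### B.1 Proof of Lemma A.1

Let $c_0,\dots,c_g$ be the Lagrange weights that express the value at $1$ of a polynomial of degree at most $g$ through its values at $Ki^2$, $0\le i\le g$. Set

$$
\tau=\sum_{i=0}^gc_i\langle Ki^2\rangle-\langle0\rangle,\qquad\varphi=\langle1\rangle-\sum_{i=0}^gc_i\langle Ki^2\rangle .
$$

Then $\varphi$ integrates these polynomials to zero. We have $c_0=\prod_{l=1}^g\{1-1/(Kl^2)\}$, so $0\le1-c_0\le K^{-1}\sum_{l\ge1}l^{-2}$. For $i\ge1$,

$$
|c_i|\le\frac1{Ki^2}\prod_{1\le l\le g,\ l\ne i}\frac{l^2}{|l^2-i^2|}
=\frac1{Ki^2}\cdot\frac{2(g!)^2}{(g-i)!\,(g+i)!}\le\frac2{Ki^2}.
$$

Hence $\|\tau\|\le3K^{-1}\sum_{l\ge1}l^{-2}<5/K$, and $\|\varphi\|\le2+\|\tau\|\le3$. ∎

### B.2 Proof of Lemma A.2

We use an information contraction argument similar to that of Boyen and Koller (1998). Write $\mathrm{MI}$ for mutual information. Fix $u\le0$, possibly $u=-\infty$, and for $s\ge0$ put $J_s=\mathrm{MI}(H;S_s\mid y_u^s)$. Then $J_0\le\log2$.

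Given $S_{s+1}$, the observation $y_{s+1}$ is independent of $(H,y_u^s)$. By the chain rule, $J_{s+1}\le\mathrm{MI}(H;S_{s+1}\mid y_u^s)$. Now reveal whether a refresh occurs at $s+1$, an event independent of the past. If it does, $S_{s+1}$ carries no information about $H$. Otherwise $S_{s+1}=S_s$. Thus $J_{s+1}\le(1-\gamma)J_s$, and data processing gives

$$
\mathrm{MI}(H;y_{w+1}^\infty\mid y_u^w)\le J_w\le(1-\gamma)^w\log2 .
$$

Apply this with $u=-w$. The chain is reversible, so we may also apply it in reversed time with $u=-\infty$. Adding the two bounds gives $\mathrm{MI}(H;y_{-\infty}^\infty\mid y_{-w}^w)\le2(1-\gamma)^w\log2$. The inequalities of Pinsker and Jensen complete the proof. ∎

### B.3 Proof of Lemma A.3

Let $N=\lceil\sqrt{6n/t}\rceil$. The identity

$$
F(n\sin^2\theta)=\left\{\frac{\sin N\theta}{N\sin\theta}\right\}^2
$$

defines a polynomial $F$ of degree $N-1$. It satisfies $F(0)=1$, and $0\le F(z)\le n/(N^2z)\le t/(6z)$ for $0<z\le n$. Put

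$$
\psi_A(S)=I(A\subseteq S)\,F(z)^{2t}\prod_{l=1}^t(1-z/l),\qquad z=|S|-|A| .
$$

The degree is at most $2t+2t(N-1)\le2t+5\sqrt{nt}$.

We have $\psi_A(S)=I(S=A)$ unless $A\subseteq S$ and $z>t$. In that case $z\ge|S|/2$, and the product over $l$ has absolute value $\binom{z-1}t\le(ez/t)^t$. Therefore

$$
|\psi_A(S)|\le\left(\frac{et}{36z}\right)^t\le\left(\frac{et}{18|S|}\right)^t .
$$

A set $S$ with $|S|>t$ has at most $(e|S|/t)^t$ subsets of size at most $t$. The total error is thus at most $(e^2/18)^t\le2^{-t}$. ∎
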